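\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\let\Re\undefined
\let\Im\undefined
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\newcommand{\CC}{\mathbb C}
\newcommand{\OO}{\mathcal O}
\newcommand{\VV}{\mathcal V}
\newcommand{\dbar}{\bar\partial}

\title{Strong asymptotics in the normal matrix model\\ with two insertions via a four-term recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the monic polynomials of degree $n$ that are orthogonal in the plane for the weight $|z^2+a^2|^{2cN}e^{-N|z|^2}$. We assume that $a^2\geq 2c>0$ and that $n/N$ tends to a value $t\in(0,t^*)$, the range in which the mother body is an interval. Kieburg, Kuijlaars and Lahiry obtained strong asymptotics away from this interval, with relative error $\OO(1/n)$, from a vector equilibrium problem and a $3\times3$ Riemann-Hilbert problem. We give a short proof that uses neither, and that does not need their assumption that $cN$ is an integer.

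The formula is first derived outside the droplet by an $L^2$ estimate. A four-term recurrence in the degree then carries it into the droplet with no loss in the error term.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Planar orthogonal polynomials}

Fix $a,c>0$. For real $N>0$ we consider the inner product
\begin{equation}\label{inner}
\langle p,q\rangle=\int_{\CC}p\,\overline q\,e^{-N\VV}dA,
\qquad \VV(z)=|z|^2-2c\log|z^2+a^2|,
\end{equation}
where $dA$ is area measure. We write $P_{n,N}$, or simply $P_n$, for the monic orthogonal polynomial of degree $n$.

This polynomial is the expected characteristic polynomial of an $n\times n$ random normal matrix with potential $\VV$. When $n/N\to t$, the eigenvalues spread uniformly over a compact set $D$ of area $\pi t$, the droplet. It is determined by the existence of a constant $\ell$ with
\begin{equation}\label{frostman}
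\VV(z)-\frac2\pi\int_D\log|z-\zeta|\,dA(\zeta)\geq\ell
\quad\text{on $\CC$, with equality on $D$,}
\end{equation}
see \cite{ST}. The zeros of $P_{n,N}$ behave differently. In the known examples they gather on curves inside the droplet, and their limiting distribution is called the mother body.

For general potentials whose droplet is bounded by an analytic Jordan curve, Hedenmalm and Wennman \cite{HW} found the asymptotics of the orthogonal polynomials outside the droplet and on its boundary. Other approaches are due to Hedenmalm \cite{H24} and to Giandinoto and Wennman \cite{GW}. The expansion is now known to hold in a small fixed neighborhood of the boundary as well \cite{H26}. These results do not reach the mother body.

\subsection{Normal matrix model with insertions}

The logarithmic term in \eqref{inner} represents two charges inserted at $\pm ia$. For such models, asymptotics deep inside the droplet have come from Riemann-Hilbert (RH) problems. One insertion was treated by Balogh, Bertola, Lee and McLaughlin \cite{BBLM}, insertions of bounded strength by Lee and Yang \cite{LY17,LY23}, and a spherical model in \cite{BFKL}.

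The model \eqref{inner} was analyzed by Kieburg, Kuijlaars and Lahiry \cite{KKL}, for $a^2\geq2c$ and $t$ below a critical value $t^*$. In that regime the mother body lives on a real interval, and their main result \cite[Theorem 2.5]{KKL} gives strong asymptotics on the whole complement of this interval. Their proof starts from the multiple orthogonality found in \cite{BKP}, which requires $cN$ to be an integer. It goes on with a constrained vector equilibrium problem, the study of a spectral curve and its discriminant, and the steepest descent analysis of a $3\times3$ RH problem with four Airy parametrices. We know of no other proof.

The purpose of this paper is to prove the same result in a more elementary way. Our argument works for every real $N$. It therefore confirms the expectation, expressed in \cite{KKL}, that the integrality of $cN$ is not needed.

\subsection{A four-term relation}

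In place of multiple orthogonality we use the following consequence of integration by parts.

\begin{lemma}\label{lem:dependent}
For every $n\geq0$ the polynomials $P_{n+3}-zP_{n+2}$, $P_{n+1}$ and $zP_n$ are linearly dependent.
\end{lemma}

\begin{proof}
Put $W=z^2+a^2$ and let $p$ be a polynomial. The function $Wp\,\overline{P_j}\,|W|^{2cN}e^{-N|z|^2}$ is $C^1$ and decays rapidly, so its $\partial$-derivative has integral zero. This says that
\[
N\langle Wp,zP_j\rangle=\langle (Wp)'+cNW'p,\,P_j\rangle,
\]
and the right-hand side vanishes if $\deg p\leq j-2$. Hence the three polynomials in the lemma are orthogonal to $Wp$ whenever $\deg p\leq n-3$.

The weight is even, so $P_j$ has the parity of $j$. Thus the three polynomials belong to the space of polynomials of degree at most $n+1$ with the parity of $n+1$. In this space the multiples $Wp$ with $\deg p\leq n-3$ have codimension at most two, and so their orthogonal complement has dimension at most two.
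\end{proof}

\section{Statement of results}

Throughout the paper we assume $a^2\geq2c>0$.

\subsection{The conformal map: existence and properties}

For $0\leq s<1$ let $k=k(s)$ be the positive solution of
\begin{equation}\label{kdef}
a^2k(1-s^2+2sk)=2c,
\end{equation}
and put
\begin{equation}\label{params}
t=a^2s(1+2sk-k^2),\qquad \alpha=\sqrt s,\qquad
\beta=\sqrt{\frac{s+k}{1+sk}},\qquad \rho=a\alpha(1+sk).
\end{equation}
With $2\kappa=\rho(\beta^2-\alpha^2)=a\alpha k(1-s^2)$ we define
\begin{equation}\label{fdef}
f(w)=\rho w\,\frac{w^2+\beta^2}{w^2+\alpha^2}=\rho w+\frac{2\kappa w}{w^2+\alpha^2}.
\end{equation}

\begin{proposition}\label{prop:map}
There is a smallest $s^*\in(0,1)$ at which $\beta=3\alpha$, and $s\mapsto t$ is an increasing real analytic diffeomorphism from $(0,s^*)$ onto an interval $(0,t^*)$. For $0<t<t^*$ the following hold.
\begin{itemize}
\item[\rm(a)] We have $0<3\alpha<\beta<1$. The zeros of $f'$ are $\pm w_1,\pm w_2$ with $0<w_2<w_1<1$. We put $x_1=f(w_1)$ and $\Delta_t=[-x_1,x_1]$.

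\item[\rm(b)] For $z\in\CC\setminus\Delta_t$, one of the three solutions of $f(w)=z$ is simple and has strictly larger modulus than the other two. We call it $F(z)$. It is analytic in $z$ and real analytic in $(t,z)$, neither $F$ nor $F'$ has a zero, and $\rho F(z)=z+\OO(z^{-1})$ as $z\to\infty$.

\item[\rm(c)] The function $f$ maps $\{|w|>1\}$ conformally onto the exterior of a bounded domain $\Omega_t$ with analytic Jordan boundary, and $F$ is the inverse map. We have $\Delta_t\subset\Omega_t\subset\{|z|<2a\}$ and $f(\pm i/\alpha)=\pm ia$. As $t\to0$, the domain $\Omega_t$ shrinks to the origin.
\end{itemize}
\end{proposition}

From now on $t$ is the independent parameter. We write $\rho_t$, $f_t$, $F_t$ when it needs to be shown.

\subsection{Droplet and mother body}

Define
\begin{equation}\label{Sdef}
S(z)=f(1/F(z)),\qquad z\in\CC\setminus\Delta_t.
\end{equation}
Since $f$ has real coefficients, $S(z)=\overline z$ on $\partial\Omega_t$. So $S$ is the Schwarz function of $\partial\Omega_t$.

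\begin{proposition}\label{prop:droplet}
Let $0<t<t^*$.
\begin{itemize}
\item[\rm(a)] There is an analytic function $g=g_t$ on $\CC\setminus\Delta_t$, defined modulo $2\pi i$, with
\begin{equation}\label{gdef}
tg'(z)=S(z)-\frac{2cz}{z^2+a^2},\qquad g(z)=\log z+\OO(z^{-2})\quad\text{as }z\to\infty.
\end{equation}

\item[\rm(b)] There is a constant $\ell=\ell_t$ such that $U=\VV-2t\Re g-\ell$ vanishes together with its gradient on $\partial\Omega_t$, and $U>0$ outside $\overline{\Omega_t}$.

\item[\rm(c)] The set $\overline{\Omega_t}$ is the droplet, and
\begin{equation}\label{Vcheck}
\check\VV(z):=\frac2\pi\int_{\Omega_t}\log|z-\zeta|\,dA(\zeta)=
\begin{cases}\VV(z)-\ell,& z\in\Omega_t,\\ 2t\Re g(z),& z\notin\Omega_t.\end{cases}
\end{equation}

\item[\rm(d)] We have $\partial_t(tg_t)=\log(\rho_tF_t)$ on $\CC\setminus\Delta_t$, and $x_1$ increases with $t$.
\end{itemize}
\end{proposition}

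\begin{remark}
These objects are the ones that appear in \cite{KKL}. By part (c), $f$ is the conformal map of the droplet, so $\rho$, $F$ and $x_1$ have the same meaning as there. The function $g$ is their $g_1$, because \cite[(2.11)]{KKL} relates $g_1'$ to the Schwarz function exactly as in \eqref{gdef}. By \eqref{fprime} below, $t^*$ is the first time at which the critical points of $f$ meet, which is the description of $t^*$ in \cite[Remark 2.4]{KKL}. This comparison plays no role in our proofs.
\end{remark}

\subsection{Strong asymptotics of the polynomials}

The functions $\rho F'$ and $\rho Fe^{-g}$ are analytic and zero-free in the simply connected domain $\overline{\CC}\setminus\Delta_t$, and they equal $1$ at infinity. For their powers we take the branches that equal $1$ at infinity. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $a^2\geq2c>0$ and $0<t<t^*$. Let $n,N\to\infty$ in such a way that $\tau=n/N\to t$. Then
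\begin{equation}\label{main1}
P_{n,N}(z)=\bigl(\rho_\tau F_\tau'(z)\bigr)^{1/2}e^{ng_\tau(z)}\bigl(1+\OO(1/n)\bigr)
\end{equation}
uniformly on compact subsets of $\overline{\CC}\setminus\Delta_t$. If $n-Nt$ is bounded, then with the same uniformity
\begin{equation}\label{main2}
P_{n,N}(z)=\bigl(\rho_tF_t'(z)\bigr)^{1/2}e^{ng_t(z)}
\bigl(\rho_tF_t(z)e^{-g_t(z)}\bigr)^{n-Nt}\bigl(1+\OO(1/n)\bigr).
\end{equation}
\end{theorem}

\begin{remark}
In the arXiv version of \cite[Theorem 2.5]{KKL} the formula is printed without the factor $(\rho Fe^{-g})^{n-Nt}$. The steepest descent analysis there yields \eqref{main1}, and the factor is dropped in the last step, where $n/N$ is replaced by $t$. That statement should therefore be read with $t=n/N$, that is, as \eqref{main1}. For fixed $t$ the factor is needed in general: $\rho Fe^{-g}$ is not constant, since $g'$ stays bounded as $z$ decreases to $x_1$ while $F'/F$ does not. The same factor occurs for one insertion in \cite{BBLM}.
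\end{remark}

The behavior of the zeros follows. For integer $cN$ and bounded $n-Nt$ this is \cite[Theorem 2.8]{KKL}.

\begin{theorem}\label{thm:zeros}
Let $a^2\geq2c>0$, and let $n,N\to\infty$ with $n/N\to t\in(0,t^*)$. Then every neighborhood of $\Delta_t$ eventually contains all zeros of $P_{n,N}$. The normalized zero counting measures converge weakly to a probability measure $\mu_t$ on $\Delta_t$, which is determined by $g_t(z)=\int\log(z-x)\,d\mu_t(x)$.
\end{theorem}

By \eqref{Vcheck}, the measures $t\mu_t$ and $\frac1\pi dA|_{\Omega_t}$ have the same potential outside the droplet.

\subsection{About the proof and the organisation of the paper}

We keep $N$ and $z\notin\Delta_t$ fixed and let the degree vary. When $n/N$ is small, the droplet is small and $z$ lies outside it. There \eqref{main1} follows from a direct estimate. We then raise the degree with the recurrence that comes from Lemma~\ref{lem:dependent}. Its characteristic roots are $\rho$ times the solutions of $f(w)=z$. Since the intervals $\Delta_t$ increase, the root $\rho F(z)$ is dominant during the whole process. So the recurrence is stable, and nothing special happens when the boundary of the droplet passes over $z$.

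Propositions~\ref{prop:map} and \ref{prop:droplet} are proved in Section~\ref{sec:geometry} by elementary calculations. The form \eqref{fdef} of the map and the idea of studying $zS(z)$ are taken from \cite{KKL}, and \eqref{kdef}--\eqref{params} is a parametric solution of the equations in \cite[Lemma 5.6]{KKL}. The identity in Proposition~\ref{prop:droplet}(d) and its proof are standard in Laplacian growth, see \cite{WZ} and \cite[Lemma 4.1]{GW}.

Section~\ref{sec:exterior} deals with the exterior of the droplet. The formula obtained there is the leading term of the expansion in \cite{HW}. We prove it in full, using the first step of Hedenmalm's scheme \cite[Section 1.7]{H24} and the $\dbar$-correction of \cite{HW}.

Section~\ref{sec:recurrence} contains the analysis of the recurrence and the proofs of the two theorems. Recurrences whose formal limit is the conformal map of the droplet go back to Teodorescu, Bettelheim, Agam, Zabrodin and Wiegmann \cite{TBAZW}. Following the dominant root of a slowly varying recurrence is also a classical idea, see \cite{CC,KVA}. The usual discrete WKB argument would require the recurrence coefficients up to $\OO(N^{-2})$, and we only know them up to $\OO(N^{-1})$. We get around this in Section~\ref{sec:cancel}, by showing that the errors cancel when they are summed over the degree.

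Apart from basic complex analysis and the characterization \eqref{frostman}, the only result that we quote is H\"ormander's $L^2$ estimate, stated as Theorem~\ref{thm:hormander}.

\section{Proofs of Propositions \ref{prop:map} and \ref{prop:droplet}}\label{sec:geometry}

\subsection{Proof of Proposition \ref{prop:map}}

\begin{proof}
Let $0<s<1$. The left-hand side of \eqref{kdef} increases with $k\geq0$, and at $k=1$ it exceeds $a^2\geq2c$. Hence $0<k<1$, and
\[
1-\beta^2=\frac{(1-s)(1-k)}{1+sk}>0.
\]
Implicit differentiation of \eqref{kdef} gives
\[
\frac1{a^2}\frac{dt}{ds}=1-k^2+4sk+\frac{4sk(k-s)^2}{1-s^2+4sk}>0.
\]
The difference $\beta-3\alpha$ is positive at $s=0$ and negative at $s=1/9$. This proves the claims about $s^*$ and $t^*$, and the first inequalities in (a).

\medskip
(a) We have
\begin{equation}\label{fprime}
f'(w)=\rho\,\frac{w^4-(\beta^2-3\alpha^2)w^2+\alpha^2\beta^2}{(w^2+\alpha^2)^2}.
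\end{equation}
The numerator is a quadratic in $w^2$ with discriminant $(\beta^2-\alpha^2)(\beta^2-9\alpha^2)>0$. Its roots have product $\alpha^2\beta^2$ and sum $\beta^2-3\alpha^2\in(0,1)$. Thus
\[
0<w_2^2<\alpha\beta<w_1^2<1.
\]

(b) The equation $f(w)=z$ is the cubic
\begin{equation}\label{cubic}
w^3-\frac z\rho\,w^2+\beta^2w-\frac{\alpha^2z}{\rho}=0.
\end{equation}
Suppose first that $z$ is not real. The roots are then simple, because the critical values of $f$ are real. Let $w_0$ be a root of largest modulus $r$. The second symmetric function of the roots is $\beta^2$, so $r^2\geq\beta^2/3>\alpha\beta$. On the circle $|w|=r$ we have
\[
|f(w)|^2=\rho^2r^2\,\frac{r^4+\beta^4+2\beta^2\Re w^2}{r^4+\alpha^4+2\alpha^2\Re w^2}.
\]
This is a strictly increasing function of $\Re w^2$, since $(\beta^2-\alpha^2)(r^4-\alpha^2\beta^2)>0$. A second root on this circle must therefore be $-w_0$, $\overline{w_0}$ or $-\overline{w_0}$. The first two cases would make $z$ real. In the third case $z$ is purely imaginary. But
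\[
-if(iy)=\rho y\,\frac{y^2-\beta^2}{y^2-\alpha^2}
\]
runs from $-\infty$ to $+\infty$ on each of the three components of $\mathbb R\setminus\{\pm\alpha\}$. So all three roots are purely imaginary, and $-\overline{w_0}=w_0$ is not a second root. Hence $w_0$ is strictly dominant.

Now let $z$ be real. By symmetry we may take $z\geq0$, and then all real roots are nonnegative. If $y$ is one of them, then by \eqref{cubic} the product of the other two roots is
\[
\Pi(y)=\alpha^2\,\frac{y^2+\beta^2}{y^2+\alpha^2}.
\]
Note that $\Pi(y)\leq\beta^2$, and that $\Pi(y)<y^2$ if $y^2>\alpha\beta$. The function $f$ increases on $[0,w_2]$, decreases on $[w_2,w_1]$ and increases on $[w_1,\infty)$. For $z>x_1$ the largest real root $y$ is thus simple and exceeds $w_1$. The other two roots either lie in $(0,y)$, or they are complex conjugates of modulus $\Pi(y)^{1/2}<y$. So $y$ is strictly dominant.

A simple dominant root is nonzero and depends analytically on the coefficients. From $f\circ F=\mathrm{id}$ we get $F'\neq0$ and the behavior at infinity.

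\medskip
(c) For $0\leq z\leq x_1$ there is a root $y\in[0,w_2)$. The other two roots are complex conjugates (they coincide if $z=x_1$), and their modulus is $\Pi(y)^{1/2}\leq\beta<1$. Since $f$ is odd, it follows that $f(w)\notin\Delta_t$ for $|w|\geq1$. The identity $F(f(w))=w$ holds for large $w$, and so it extends to a neighborhood of $\{|w|\geq1\}$. Thus $f$ is univalent there. This gives the domain $\Omega_t$, and $\Delta_t\subset\Omega_t$.

On the unit circle $|f|\leq2\rho/(1-\alpha^2)<3\rho<6a\alpha$. The last bound is less than $2a$, and it tends to $0$ with $t$. Finally $1-\alpha^2\beta^2=(1-s^2)/(1+sk)$, so that
\[
f(i/\alpha)=\frac{i\rho}{\alpha}\,\frac{1-\alpha^2\beta^2}{1-\alpha^4}=ia.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:droplet}}

\begin{proof}
(a) The function $f(1/w)=\rho/w+2\kappa w/(1+sw^2)$ has poles at $0$ and $\pm i/\alpha$. So the only singularities of $S$ in $\CC\setminus\Delta_t$ are simple poles at $\pm ia$. By \eqref{kdef} their residue is
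\[
\frac\kappa s\,f'(i/\alpha)=\frac{a\alpha k(1-s^2)}{2s}\cdot\frac{a\alpha(1-s^2+2sk)}{1-s^2}=c.
\]
With $w=F(z)$ we have
\begin{equation}\label{zS}
zS(z)=f(w)f(1/w)=\rho^2\,\frac{1+\beta^4+\beta^2(w^2+w^{-2})}{1+\alpha^4+\alpha^2(w^2+w^{-2})}.
\end{equation}
As $z\to\infty$ this tends to $\rho^2\beta^2/\alpha^2=a^2(1+sk)(s+k)=t+2c$. Hence the odd function $S(z)-2cz/(z^2+a^2)$ is analytic in $\CC\setminus\Delta_t$ and equals $t/z+\OO(z^{-3})$ at infinity. Integration gives $g$.

\medskip
(b) By \eqref{gdef} we have $\partial U=\overline z-S(z)$, which vanishes on $\partial\Omega_t$. So $U$ is constant on this curve, and we choose $\ell$ to make the constant zero.

By symmetry it is enough to prove positivity in the closed first quadrant. At $ia$ we have $U=+\infty$. At a real point $x=f(w)$ with $w>1$ we have $U'(x)=2(f(w)-f(1/w))>0$, because both factors on the right of
\[
\frac{f(w)}{f(1/w)}=\frac{w^2+\beta^2}{1+\beta^2w^2}\cdot\frac{w^2+\alpha^2w^4}{w^2+\alpha^2}
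\]
exceed $1$. Thus $U>0$ on the real axis outside $\overline{\Omega_t}$.

Next let $z\notin\overline{\Omega_t}$ be in the open first quadrant. The conformal map $F$ commutes with the reflections in both axes and behaves like $z/\rho$ at infinity, so $w=F(z)$ is in the same quadrant. As $|w|>1$, we get $\Im(w^2+w^{-2})>0$. The right-hand side of \eqref{zS} is a real M\"obius function of $w^2+w^{-2}$ with determinant $\rho^2(\beta^2-\alpha^2)(1-\alpha^2\beta^2)>0$. Therefore
\[
\frac{\partial U}{\partial\arg z}=2\Re(iz\,\partial U)=2\Im\bigl(zS(z)\bigr)>0.
\]
Take any non-real exterior point of the closed quadrant, and rotate it clockwise about $0$ until it meets $\partial\Omega_t$ or the real axis. Along the way $U$ strictly decreases, and its final value is nonnegative. So $U$ is positive at the starting point.

\medskip
(c) By (b), the right-hand side of \eqref{Vcheck} is a $C^1$ function, and its distributional $\partial\dbar$-derivative is the indicator function of $\Omega_t$. The integral in \eqref{Vcheck} has the same $\partial\dbar$-derivative. The difference of the two is harmonic in $\CC$ and $\OO(\log|z|)$ at infinity, hence constant. Letting $z\to\infty$, we find that $\area(\Omega_t)=\pi t$ and that the constant is zero. Now \eqref{frostman} follows from (b).

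\medskip
(d) Differentiate $U_t(f_t(w))=0$, for $|w|=1$, with respect to $t$. Since $\nabla U_t=0$ on $\partial\Omega_t$, we obtain $\partial_tU_t=0$ on $\partial\Omega_t$. Thus $\partial_t(tg_t)-\log(\rho_tF_t)$ has constant real part on $\partial\Omega_t$. This function is single-valued and analytic in $\overline{\CC}\setminus\Delta_t$, and it vanishes at infinity. By the maximum principle it is identically zero.

It follows that $\partial_tS=F'/F$. We differentiate $S(f(w))=f(1/w)$ with respect to $t$ (denoted by a dot) and with respect to $w$, and we eliminate $S'$. The result is the Polubarinova-Galin equation
\[
wf'(w)\dot f(1/w)+w^{-1}f'(1/w)\dot f(w)=1.
\]
This is an identity between rational functions, so we may put $w=w_1$. Since $f'(w_1)=0$ and $1/w_1>w_1$, we find $\dot x_1=\dot f(w_1)=w_1/f'(1/w_1)>0$.
\end{proof}

\section{Asymptotics outside the droplet}\label{sec:exterior}

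For $0<n/N<t^*$ we denote the main term of \eqref{main1} by
\begin{equation}\label{Phidef}
\Phi_n=(\rho_tF_t')^{1/2}e^{ng_t},\qquad t=n/N.
\end{equation}
It is analytic and zero-free in $\CC\setminus\Delta_t$, and $\Phi_n(z)=z^n(1+\OO(z^{-2}))$ at infinity. This section is devoted to the following estimate.

\begin{proposition}\label{prop:exterior}
Let $J\subset(0,t^*)$ be compact and let $\varepsilon>0$. Then $P_n(z)/\Phi_n(z)=1+\OO(1/N)$ as $N\to\infty$, uniformly for $t=n/N\in J$ and $\dist(z,\Omega_t)\geq\varepsilon$.
\end{proposition}

\subsection{Setup}

In this section $t=n/N\in J$. The functions $f$, $F$ and $U$ are real analytic jointly in $t$ and their argument, so by compactness all constants below can be chosen independently of $t$. We multiply the inner product \eqref{inner} by $e^{N\ell}$, which does not change $P_n$. The new weight satisfies
\begin{equation}\label{weight}
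|\Phi_n|^2e^{-N(\VV-\ell)}=\rho|F'|e^{-NU}.
\end{equation}

On $\partial\Omega_t$ we have $U=0$, $\nabla U=0$ and $\partial\dbar U=1$. So $U=2\delta^2(1+\OO(\delta))$ near this curve, where $\delta$ is the signed distance to it, positive on the outside. Hence $U=v^2$ with a real analytic function $v=\sqrt2\,\delta\,(1+\OO(\delta))$. Fix $\eta>0$ so small that $\mathcal B=\{|v|\leq2\eta\}$ is a thin closed band around $\partial\Omega_t$, which avoids $\Delta_t$ and $\pm ia$ and on which $\dbar v\neq0$.

The outer unit normal on $\partial\Omega_t$ is $F|F'|/F'$, and it also equals $\sqrt2\,\dbar v$. Thus $|F'|-\sqrt2\,(F'/F)\dbar v$ vanishes where $v=0$, and we may divide it by $\dbar U=2v\,\dbar v$. This gives a smooth function $\psi$, independent of $N$, with
\begin{equation}\label{split}
|F'|=\sqrt2\,\frac{F'}{F}\,\dbar v+\psi\,\dbar U\qquad\text{on }\mathcal B.
\end{equation}

Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\eta,\eta]$, and supported in $(-2\eta,2\eta)$. Put $\chi_0=\theta(v)$ on $\mathcal B$ and $\chi_0=0$ elsewhere. We show that $\chi_0\Phi_n$ is almost orthogonal to the polynomials of lower degree, and that it is almost a monic polynomial.

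\subsection{Approximate orthogonality}

\begin{lemma}\label{lem:orth}
We have $|\langle q,\chi_0\Phi_n\rangle|\leq CN^{-5/4}\|q\|$ for every polynomial $q$ of degree less than $n$.
\end{lemma}

\begin{proof}
The function $h=q/\Phi_n$ is analytic in $\overline{\CC}\setminus\Delta_t$ and vanishes at infinity. Let $\Theta$ be a primitive of $\theta(x)e^{-Nx^2}$. By \eqref{weight} and \eqref{split},
\[
\frac1\rho\langle q,\chi_0\Phi_n\rangle
=\sqrt2\int_{\mathcal B}\dbar\Bigl(h\,\frac{F'}{F}\,\Theta(v)\Bigr)dA
-\frac1N\int_{\mathcal B}h\chi_0\psi\,\dbar\bigl(e^{-NU}\bigr)dA.
\]
The first integral is zero by Stokes' theorem. Indeed, $\Theta(v)$ is constant on each of the two boundary curves of $\mathcal B$, and $hF'/F$ is analytic outside each curve and $\OO(z^{-2})$ at infinity. After an integration by parts, the second term becomes $N^{-1}\int_{\mathcal B}h\,\dbar(\chi_0\psi)e^{-NU}dA$. Its modulus is at most
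\[
\frac CN\Bigl(\int_{\mathcal B}|h|^2e^{-NU}dA\Bigr)^{1/2}\Bigl(\int_{\mathcal B}e^{-Nv^2}dA\Bigr)^{1/2}
\leq C'N^{-5/4}\|q\|.\qedhere
\]
\end{proof}

\subsection{Correction to a polynomial}

We use the one-variable case of \cite[Theorem 4.4.2]{Ho}.

\begin{theorem}[H\"ormander]\label{thm:hormander}
Let $\varphi$ be subharmonic in $\CC$ and let $\int|G|^2e^{-\varphi}dA<\infty$. Then $\dbar\xi=G$ has a solution with
\[
\int_{\CC}|\xi|^2e^{-\varphi}(1+|z|^2)^{-2}dA\leq\int_{\CC}|G|^2e^{-\varphi}dA.
\]
\end{theorem}

\begin{lemma}\label{lem:poly}
There is a monic polynomial $T$ of degree $n$ with $\|T-\chi_0\Phi_n\|=\OO(e^{-\gamma N})$, for some constant $\gamma>0$.
\end{lemma}

\begin{proof}
Let $\chi=\chi_0$ in $\Omega_t$ and $\chi=1$ outside $\Omega_t$. By Proposition~\ref{prop:droplet}(b), $U$ has a positive lower bound on the support of $\chi-\chi_0$, and it grows like $|z|^2$. So $\|(\chi-\chi_0)\Phi_n\|$ is exponentially small by \eqref{weight}.

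Apply Theorem~\ref{thm:hormander} with $G=\Phi_n\dbar\chi$ and $\varphi=(N-1/t)\check\VV$, see \eqref{Vcheck}. The support of $G$ lies in the part of $\mathcal B\cap\Omega_t$ where $U\geq\eta^2$. There $\check\VV=\VV-\ell$, so \eqref{weight} gives
\begin{equation}\label{xiest}
\int_{\CC}|\xi|^2e^{-\varphi}(1+|z|^2)^{-2}dA=\OO(e^{-N\eta^2}).
\end{equation}
Near infinity $\xi$ is analytic and the weight in \eqref{xiest} behaves like $|z|^{-2n-2}$. This forces $\xi=\OO(z^{n-1})$. Hence the entire function $T=\chi\Phi_n-\xi$ is a monic polynomial of degree $n$.

The quotient of $e^{-N(\VV-\ell)}$ by the weight in \eqref{xiest} is
\[
(1+|z|^2)^2\,e^{-\check\VV/t}\,e^{-N(\VV-\ell-\check\VV)}.
\]
It is bounded uniformly for $N\geq1$, since $\VV-\ell-\check\VV$ is nonnegative and grows like $|z|^2$. Thus $\|\xi\|$ is exponentially small as well.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exterior}}

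\begin{proof}
The polynomial $q=T-P_n$ has degree less than $n$. By Lemmas~\ref{lem:orth} and \ref{lem:poly} we have $\|q\|^2=\langle q,T\rangle\leq CN^{-5/4}\|q\|$, and therefore
\[
\|P_n-\chi_0\Phi_n\|=\OO(N^{-5/4}).
\]
On the collar $0\leq v\leq N^{-1/2}$ we have $\chi_0=1$ and $NU\leq1$. By \eqref{weight}, the integral of $|P_n/\Phi_n-1|^2$ over this collar is $\OO(N^{-5/2})$. So the collar contains a level curve of $v$ on which
\[
\oint|P_n/\Phi_n-1|^2\,|dz|=\OO(N^{-2}).
\]
The function $P_n/\Phi_n-1$ is analytic on and outside this curve, and it vanishes at infinity. Cauchy's formula now gives the result.
\end{proof}

\section{Analysis of the recurrence}\label{sec:recurrence}

\subsection{The recurrence coefficients}

Put $u=u(t,z)=\rho F(z)$, $b=\rho^2\alpha^2$ and $d=\rho^2\beta^2$. By Proposition~\ref{prop:map}(b) and \eqref{cubic}, $u$ is the strictly dominant root of
\begin{equation}\label{char}
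u^3-zu^2+du-bz=0.
\end{equation}
In a formula with index $n$, all functions of $t$ are evaluated at $t=n/N$. We apply Taylor's formula in $t$ to $\log\Phi_n=Ntg_t+\frac12\log(\rho_tF_t')$ and use Proposition~\ref{prop:droplet}(d). This gives
\begin{equation}\label{ratio}
\frac{\Phi_{n+j}}{\Phi_n}=u^j+\frac{\lambda_j(t,z)}N+\OO(N^{-2}),\qquad j=1,2,3,
\end{equation}
uniformly on compact sets of pairs $(t,z)$ with $z\in\CC\setminus\Delta_t$. The functions $\lambda_j$ are independent of $N$, smooth in $(t,z)$ and analytic in $z$. We do not need their values.

The segment $L=[3a,4a]$ has distance at least $a$ from every $\Omega_t$, so Proposition~\ref{prop:exterior} applies on $L$ for every compact $J\subset(0,t^*)$. At the endpoints of $L$ the function $u$ takes two different positive values. Since $d\neq b$, the same is true for $z/u=(u^2+d)/(u^2+b)$. Hence the matrix
\begin{equation}\label{Lambda}
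\Lambda(t)=\begin{pmatrix}u(t,3a)&-3a\\ u(t,4a)&-4a\end{pmatrix}
\end{equation}
is invertible.

\begin{lemma}\label{lem:rec}
Let $J\subset(0,t^*)$ be compact. For large $N$ and $n/N\in J$ we have
\begin{equation}\label{rec}
P_{n+3}-zP_{n+2}+d_nP_{n+1}-b_nzP_n=0,
\end{equation}
with constants that satisfy $b_n=b+\OO(1/N)$ and $d_n=d+\OO(1/N)$ uniformly.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:exterior} and \eqref{ratio} we have $P_{n+j}/P_n=u^j+\OO(1/N)$ on $L$. As $\Lambda$ is invertible, $P_{n+1}$ and $zP_n$ are linearly independent for large $N$. So Lemma~\ref{lem:dependent} gives a relation of the form \eqref{rec}. Divide it by $P_n$ and subtract \eqref{char}. We obtain $(d_n-d,\,b_n-b)^T$ as the solution of a linear system with matrix $\Lambda+\OO(1/N)$ and right-hand side $\OO(1/N)$, by evaluating at $3a$ and $4a$.
\end{proof}

\subsection{Stability}

Fix $t_1\in(0,t^*)$ and a compact set $K\subset\CC\setminus\Delta_{t_1}$ that contains $L$. By Proposition~\ref{prop:droplet}(d), $K$ avoids $\Delta_t$ for all $t\leq t_1$. Since $0\notin K$, we can fix $t_0\in(0,t_1/2)$, as small as we like, such that $K$ has positive distance from $\bigcup_{t\leq2t_0}\Omega_t$. In this subsection and the next, all estimates are uniform for
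\begin{equation}\label{range}
z\in K,\qquad n_0\leq n\leq t_1N-3,\qquad\text{where } n_0=\lceil t_0N\rceil.
\end{equation}
Put
\[
y_n=P_n/\Phi_n,\qquad D_n=y_{n+1}-y_n.
\]
Our goal is $y_n=1+\OO(1/N)$. By Proposition~\ref{prop:exterior} this holds for all $n$ if $z\in L$, and it holds for all $z\in K$ if $n=n_0,n_0+1,n_0+2$.

Dividing \eqref{rec} by $\Phi_n$ gives $\sum_{j=0}^3A_jy_{n+j}=0$, where
\[
A_3=\frac{\Phi_{n+3}}{\Phi_n},\qquad A_2=-z\frac{\Phi_{n+2}}{\Phi_n},\qquad
A_1=d_n\frac{\Phi_{n+1}}{\Phi_n},\qquad A_0=-b_nz.
\]
With $R_n=A_0+A_1+A_2+A_3$ we can rewrite this as
\begin{equation}\label{Drec}
A_3D_{n+2}+(A_3+A_2)D_{n+1}+(A_3+A_2+A_1)D_n=-R_ny_n.
\end{equation}
By \eqref{char}, \eqref{ratio} and Lemma~\ref{lem:rec},
\begin{equation}\label{Rn}
R_n=(d_n-d)u-(b_n-b)z+\frac{H(t,z)}N+\OO(N^{-2}),
\end{equation}
where $H=\lambda_3-z\lambda_2+d\lambda_1$. In particular $R_n=\OO(1/N)$.

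Up to $\OO(1/N)$, the coefficients on the left of \eqref{Drec} are those of the polynomial
\begin{align*}
B(X)&=u^3X^2+(u^3-zu^2)X+(u^3-zu^2+du)\\
&=\frac{(uX)^3-z(uX)^2+d\,uX-bz}{X-1}.
\end{align*}
The zeros of $B$ are the two smaller roots of \eqref{char} divided by $u$. So they lie in the open unit disk, and in particular $B(1)\neq0$.

\begin{lemma}\label{lem:stable}
In the range \eqref{range} we have $y_n=\OO(1)$ and $D_n,D_{n+1},D_{n+2}=\OO(1/N)$.
\end{lemma}

\begin{proof}
For the vector $\mathbf D_n=(D_n,D_{n+1})^T$, equation \eqref{Drec} reads
\[
\mathbf D_{n+1}=M_n\mathbf D_n+\OO(|y_n|/N),\qquad M_n=M(n/N,z)+\OO(1/N),
\]
where $M(t,z)$ is the companion matrix of $B$. This matrix is smooth and has spectral radius less than $1$ on the compact set $[t_0,t_1]\times K$. So there is an integer $m$ with $\|M(t,z)^m\|\leq1/4$ on that set. For large $N$, every product of $m$ consecutive matrices $M_n$ then has norm at most $1/2$. Hence $\|M_{n-1}\cdots M_j\|\leq C2^{-(n-j)/m}$.

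Since $\mathbf D_{n_0}=\OO(1/N)$, iteration gives
\[
\|\mathbf D_n\|+\|\mathbf D_{n+1}\|\leq\frac{C'}N\,Y_n,\qquad Y_n=\max(1,|y_{n_0}|,\dots,|y_n|).
\]
Thus $Y_{n+1}\leq(1+C'/N)Y_n$. There are $\OO(N)$ steps, so $Y_n$ is bounded and the lemma follows.
\end{proof}

\subsection{Cancellation of the errors}\label{sec:cancel}

It remains to see that the increments $D_n$ cancel when they are added up. We know that they do for $z\in L$. This will pass to all of $K$, because the only unknowns in \eqref{Rn} are two numbers that do not depend on $z$.

For sequences indexed by \eqref{range} we write $X_n\equiv X_n'$ if
\[
\sum_{j=n_0}^n(X_j-X_j')=\OO(1/N)
\]
uniformly. This equivalence relation is compatible with addition, and it obeys three rules.
\begin{itemize}
\item[(i)] If $X_n=\OO(N^{-2})$, then $X_n\equiv0$.
\item[(ii)] If $X_n$ and $X_{n+1}$ are $\OO(1/N)$, then $X_{n+1}\equiv X_n$, because the sum telescopes.
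\item[(iii)] If $X_n\equiv0$, $m_n=\OO(1)$ and $m_{n+1}-m_n=\OO(1/N)$, then $m_nX_n\equiv0$. This is summation by parts.
\end{itemize}
In (iii) we may take for $m_n$ any smooth function of $(n/N,z)$. By Lemma~\ref{lem:stable} we may also take $m_n=y_n$.

\begin{proposition}\label{prop:inside}
In the range \eqref{range} we have $y_n=1+\OO(1/N)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:stable} and (i), we may replace the coefficients on the left of \eqref{Drec} by those of $B$. By (ii) and (iii), we may then replace $D_{n+1}$ and $D_{n+2}$ by $D_n$. This gives
\begin{equation}\label{key}
B(1)D_n\equiv-R_ny_n\qquad\text{on }K.
\end{equation}

On $L$ we have $y_n=1+\OO(1/N)$, so that $D_n\equiv0$ and $R_ny_n\equiv R_n$. Hence \eqref{key} shows that
\begin{equation}\label{RonL}
R_n\equiv0\qquad\text{on }L.
\end{equation}
Insert \eqref{Rn} into \eqref{RonL} at the points $3a$ and $4a$, and multiply by $\Lambda(t)^{-1}$, which is allowed by (iii). We obtain
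\[
d_n-d\equiv\frac{\tilde d(t)}N,\qquad b_n-b\equiv\frac{\tilde b(t)}N,
\qquad\text{where}\quad
\begin{pmatrix}\tilde d\\ \tilde b\end{pmatrix}=-\Lambda^{-1}\begin{pmatrix}H(t,3a)\\ H(t,4a)\end{pmatrix}.
\]
These two relations do not involve $z$, so we can use them in \eqref{Rn} at every point of $K$. By (i) and (iii),
\begin{equation}\label{RE}
R_n\equiv\frac{E(t,z)}N\quad\text{on }K,\qquad E=\tilde d\,u-\tilde b\,z+H.
\end{equation}

The function $E$ is independent of $N$, continuous in $t\in[t_0,t_1]$, and analytic in the connected set $\CC\setminus\Delta_{t_1}$. For $z\in L$, \eqref{RonL} and \eqref{RE} say that the Riemann sums $N^{-1}\sum_{j=n_0}^nE(j/N,z)$ tend to zero. So $\int_{t_0}^{t}E(\tau,z)\,d\tau=0$ for every $t\in[t_0,t_1]$, and $E$ vanishes for $z\in L$. By the identity theorem $E$ vanishes for all $z$.

Thus $R_n\equiv0$ on $K$. Now \eqref{key} and (iii), with the multipliers $y_n$ and $1/B(1)$, give $D_n\equiv0$ on $K$. This means that $y_n=y_{n_0}+\OO(1/N)=1+\OO(1/N)$.
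\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $K'$ be a compact subset of $\overline{\CC}\setminus\Delta_t$. For $|z|\geq3a$, formula \eqref{main1} is contained in Proposition~\ref{prop:exterior}. For the rest of $K'$, put $K=(K'\cap\{|z|\leq3a\})\cup L$. Since $x_1$ is continuous, $K$ avoids $\Delta_{t_1}$ for some $t_1\in(t,t^*)$. We take $t_0<t$. Then $n$ eventually lies in the range \eqref{range}, and Proposition~\ref{prop:inside} gives \eqref{main1} on $K$.

If $n-Nt$ is bounded, then $\tau-t=\OO(1/n)$, and so $\rho_\tau F_\tau'=\rho_tF_t'\,(1+\OO(1/n))$. By Proposition~\ref{prop:droplet}(d) and Taylor's formula,
\[
ng_\tau=N\tau g_\tau=Ntg_t+(n-Nt)\log(\rho_tF_t)+\OO(1/n).
\]
The remainder is uniform on $K'$, since $\partial_t\log(\rho_tF_t)$ is analytic at infinity. This gives \eqref{main2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeros}}

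\begin{proof}
The main term in \eqref{main1} has no zeros. Applying \eqref{main1} on the complement of an open neighborhood of $\Delta_t$, we get the first claim. Taking the logarithmic derivative of \eqref{main1}, we find
\[
\frac{P_{n,N}'(z)}{nP_{n,N}(z)}\to g_t'(z),\qquad z\in\CC\setminus\Delta_t.
\]
So every weak limit point of the normalized zero counting measures is a probability measure on $\Delta_t$ with Cauchy transform $g_t'$. By the Stieltjes inversion formula there is only one such measure, which we call $\mu_t$. The whole sequence therefore converges to $\mu_t$. Integration, with the normalization in \eqref{gdef}, gives the formula for $g_t$.
\end{proof}

\section{Conclusion and further work}

The two restrictions on the parameters enter through Section~\ref{sec:geometry}. The condition $a^2\geq2c$ makes the droplet grow from a single point, so that every $z\neq0$ starts in its exterior. The condition $t<t^*$ gives $\beta>3\alpha$, which makes $F(z)$ the dominant root off a real interval.

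For $t>t^*$ the critical points of $f$ leave the real line. Lemma~\ref{lem:dependent} still holds, but our argument needs dominance at all earlier times, and we do not know whether it reaches the whole complement of the mother body in that phase. The method also gives no asymptotics on $\Delta_t$ itself, where the RH analysis of \cite{KKL} contains more information, and it does not construct the auxiliary measure $\mu_2$ of that paper. It would be interesting to find out how far the same approach goes for more than two insertions, or for insertions without symmetry.

\end{document}
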